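# Ordinal axioms for Zermelo's model and its relatives on irreducible tournaments

Claude

*Autonomous unpublished manuscript*

Rubinstein showed that three axioms force a round-robin tournament to be ranked by score. We prove a corresponding theorem for arbitrary schedules, on the domain of irreducible outcome matrices with nonnegative real entries. Five axioms, none of which mentions numerical ratings, hold if and only if the objects are ordered by ratings at which a certain system of wagers breaks even. Imposing Rubinstein's third axiom on round robins leaves exactly the methods that equate actual and expected scores, and one further axiom, about chains, leaves only Zermelo's model. For connected tournaments that need not be irreducible, we show that every anonymous, responsive extension of that model must give up two of the five axioms. It must also agree with the extension of Conner and Grant on every pair joined by a directed path, except possibly for pairs tied within a strong component.

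## 1 Introduction

By a *tournament* we mean a finite nonempty set of objects together with an *outcome matrix* $A=(a_{ij})$, where $a_{ij}$ is the weight of the wins of $i$ over $j$. The entries are nonnegative real numbers, and $a_{ii}=0$. Let $\Gamma(A)$ be the directed graph with an arc from $i$ to $j$ when $a_{ij}>0$. We call $A$ *irreducible* if this graph is strongly connected, and *connected* if it is weakly connected. The *score* of $i$ is $s_i=\sum_j a_{ij}$.

For irreducible $A$, Zermelo [20] (see also [2]) ordered the objects by the positive strengths that maximize

$$P(r)=\prod_{i,j}\left(\frac{r_i}{r_i+r_j}\right)^{a_{ij}}. \tag{1.1}$$

Conner and Grant [5] extended this ordering to all tournaments by adding $\varepsilon$ to each off-diagonal entry and letting $\varepsilon\downarrow0$. They proved that an extra win never harms the winner, and they compared their method with the axioms of Rubinstein [16]. For round robins, those axioms (anonymity, positive responsiveness, and independence of games between third parties) determine the ranking. For general schedules, Conner and Grant observed that the first two survive and the third does not. This leaves the question of what should replace the third axiom, and of which methods then remain.

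Several partial answers are known. González-Díaz, Hendrickx and Lohmann [10] tested a range of methods against a list of axioms and found Zermelo's among the most satisfactory, without characterizing it. Csató [6] showed that some natural requirements are incompatible. Chebotarev and Shamis [4] proved that self-consistent numerical scores solve monotone implicit equations, but they take the numerical scores as given, and their equations need not be additive. Ordinal characterizations exist for methods defined by linear equations, such as fair bets [17] and PageRank [1]. The usual derivations of Zermelo's model, for example [3, 11], start from winning probabilities. We know of no earlier derivation from axioms that presuppose neither probabilities nor ratings.

A *ranking method* assigns to each irreducible tournament a complete, transitive relation $\succeq_A$ on its objects, with strict part $\succ_A$ and ties $\sim_A$. Let $E_{kj}$ denote a single win of $k$ over $j$. Tournaments on different sets of objects are added by padding with zeros. The *record* of an object consists of its row and its column. Two distinct objects are *twins* if interchanging them leaves $A$ unchanged.

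**Axiom 1 (anonymity)** Relabelling the objects relabels the ranking.

**Axiom 2 (responsiveness)** Let $A'=A+tE_{kj}$ with $t>0$. If $k\succeq_A\ell$ then $k\succeq_{A'}\ell$, and if $\ell\succeq_A j$ then $\ell\succeq_{A'}j$. Each conclusion is strict when the two objects compared are twins in $A$.

**Axiom 3 (bridges)** If the tournaments $A$ and $B$ have exactly one object in common, then $\succeq_{A+B}$ agrees with $\succeq_A$ on the objects of $A$.

**Axiom 4 (merging)** If two tied objects are identified, their records being added and their games against each other discarded, then the new object takes their common place and the ranking is otherwise unchanged.

**Axiom 5 (continuity)** If $A_m\to A$ on a fixed set of objects and $i\succeq_{A_m}j$ for all $m$, then $i\succeq_Aj$.

All tournaments in these axioms are understood to lie in the domain of the method. Axiom 2 is a weak form of the monotonicity proved in [5]. Axiom 3 is the bridge player independence of [10]. Axiom 4 is related to the collapsing axiom of [1].

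**Definition** A *stake function* is a continuous $G:\mathbf R^2\to(0,\infty)$ such that

(a) for some $\lambda\in\mathbf R$, $G(\xi+c,\eta+c)=e^{\lambda c}G(\xi,\eta)$ for all $\xi,\eta,c$;

(b) $G$ is nonincreasing in $\xi$, nondecreasing in $\eta$, and strictly monotone in at least one of the two variables;

(c) $G(0,t)/G(t,0)\to\infty$ as $t\to\infty$.

The *stake method* of $G$ orders the objects by a solution $x$ of

$$\sum_j a_{ij}G(x_i,x_j)=\sum_j a_{ji}G(x_j,x_i)\qquad\text{for every }i. \tag{1.2}$$

Thus a winner rated $\xi$ collects $G(\xi,\eta)$ from a loser rated $\eta$, and the ratings are those at which every object breaks even. This reading of ranking equations goes back to Daniels [7] and to Moon and Pullman [14]. We will see that $x$ exists and is unique up to an additive constant. Our main result says that there are no other methods.

**Theorem 1.1** *A ranking method on irreducible tournaments satisfies Axioms 1–5 if and only if it is a stake method. The stake function is unique up to replacing $G(\xi,\eta)$ by $cG(\kappa\xi,\kappa\eta)$, with $c,\kappa>0$.*

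The real rating scale, the additivity over games, and the equality of the winner's gain with the loser's loss are all conclusions. In this respect the theorem is an analogue for tournaments of Young's characterization [19] of scoring rules in voting.

An *ordinary round robin* has $a_{ij}\in\{0,1\}$ and $a_{ij}+a_{ji}=1$ for $i\ne j$. We now restore Rubinstein's third axiom on these tournaments alone.

**Axiom 6 (round robins)** In an irreducible ordinary round robin, the relative rank of two objects depends only on their two records.

**Theorem 1.2** *A ranking method on irreducible tournaments satisfies Axioms 1–6 if and only if it orders the objects by the solution of*

$$s_i=\sum_j(a_{ij}+a_{ji})\,\Phi(x_i-x_j)\qquad\text{for every }i, \tag{1.3}$$

*for some continuous, strictly increasing distribution function $\Phi$ with $\Phi(t)+\Phi(-t)=1$.*

These are the equilibrium equations of rating systems of Elo's type [8]. The last axiom is an ordinal version of Rasch's principle [15] that a comparison should not depend on the intermediary through which it is made.

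**Axiom 7 (chains)** If the pairs of objects that have met form a path, then multiplying all the losses of one object by a positive constant does not change the order of the other objects.

**Theorem 1.3** *Zermelo's method is the only ranking method on irreducible tournaments that satisfies Axioms 1–7.*

The restriction to irreducible matrices cannot simply be removed.

**Theorem 1.4** *Consider a method defined on all connected tournaments that satisfies Axioms 1 and 2, and that ranks $i$ strictly above $j$ whenever $A$ is irreducible and Zermelo's model gives $r_i>r_j$. Then:*

(1) *$i\succ_Aj$ if $\Gamma(A)$ has a directed path from $i$ to $j$ and none from $j$ to $i$;*

(2) *$i\succ_Aj$ if $i$ and $j$ lie in one strong component and Zermelo's model for that component alone gives $r_i>r_j$;*

(3) *the method violates both Axiom 3 and Axiom 4.*

Conner and Grant proved (1) and (2) for their own extension. Theorem 1.4 shows that responsiveness left no choice. We do not characterize their extension on the remaining pairs.

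In §2 we prove Theorem 1.1, and in §3 we deduce Theorems 1.2 and 1.3. Reducible tournaments are treated in §4. In §5 we identify some other stake methods and discuss which axioms are needed.

## 2 Proof of the classification theorem

### 2.1 Stake methods satisfy the axioms

**Lemma 2.1** *Let $G$ be a stake function and let $A$ be irreducible. Then (1.2) has a solution, unique up to an additive constant, and the differences $x_i-x_j$ depend continuously on $A$. If $x'$ is a solution for $A+tE_{kj}$ with $t>0$, then $u=x'-x$ satisfies*

$$u_j\le u_\ell\le u_k\quad\text{for all }\ell,\qquad u_j<u_k. \tag{2.1}$$

*Proof* Assume that there are $n\ge2$ objects. Let $N_i(A,x)$ be the left side of (1.2) minus the right side, and put $N_S=\sum_{i\in S}N_i$. Games within $S$ cancel in $N_S$, so in particular $\sum_iN_i=0$. By (a), translates of solutions are solutions.

Let $\sigma=\sum a_{ij}$, and let $\mu>0$ be the least total weight of arcs entering a nonempty proper subset of the objects. Suppose that $S$ is such a subset, that $x\ge v$ on $S$ and $x\le w<v$ off $S$, and that $N_S\ge0$. By (b), $\sigma G(v,w)\ge\mu G(w,v)$. Hence (a) and (c) give

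$$v-w\le D, \tag{2.2}$$

where $D$ depends only on $G$ and an upper bound for $\sigma/\mu$.

Take $L>(n-1)D$, and map $x\in[0,L]^n$ to the point of this cube nearest to $x+N(A,x)$. By Brouwer's theorem there is a fixed point. At that point $N_i>0$ implies $x_i=L$, and $N_i<0$ implies $x_i=0$. If $N\ne0$, both signs occur, so two consecutive values of $x$ differ by more than $D$. The set above this gap has $N_S\ge0$, contrary to (2.2). Thus a solution exists.

Now let $x'$ be a solution for $A'=A+tE_{kj}$ with $t\ge0$, translated so that $\max u=0$. Put $S=\{i:u_i=0\}$. If $S$ is proper, there are arcs both entering and leaving it, and (b) gives

$$N_S(A,x')<N_S(A,x)=0.$$

Since $N_S(A',x')=0$, this forces $t>0$, $k\in S$ and $j\notin S$. Taking $t=0$ proves uniqueness. If $t>0$, then $S$ is proper because $N_k(A',x)>0$. So $u$ attains its maximum at $k$ and not at $j$. The same argument with $\min u=0$ completes (2.1). Continuity follows from uniqueness and the locally uniform bound (2.2). □

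Axioms 1 and 5 and the weak part of Axiom 2 follow at once. Suppose that $k$ and $\ell$ are twins in $A$ and that $x'_k=x'_\ell$. Then $N_k(A,x')=N_\ell(A,x')$, so $N_k(A',x')>N_\ell(A',x')$, which is impossible. Twins of $j$ are treated in the same way.

For Axiom 3, translate solutions for $A$ and $B$ to agree at the common object. Together they solve (1.2) for $A+B$. For Axiom 4, add the equations of the two tied objects.

### 2.2 Construction of the ratings

For the rest of §2, fix a method satisfying Axioms 1–5. All tournaments are irreducible.

We build a scale by concatenation, as in the theory of extensive measurement [12]. We will use Hölder's theorem [9]: an Archimedean group with a total order invariant under left and right multiplication is isomorphic, as an ordered group, to a subgroup of $\mathbf R$.

**Definition** A *link* is a triple $\alpha=(A,i,j)$, taken up to relabelling, where $i$ and $j$ are objects of $A$, possibly equal. We call $i$ the *head* and $j$ the *tail*. The product $\alpha\beta$ is formed from disjoint copies by identifying the tail of $\alpha$ with the head of $\beta$. Its head is that of $\alpha$ and its tail is that of $\beta$. The *test* of $\alpha$ against $\beta$ is the tournament formed from disjoint copies by identifying the two tails. We write $\alpha\ge\beta$ if the head of $\alpha$ is ranked at least as high as the head of $\beta$ in the test.

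The product is associative, and the one-object link $e$ is an identity. Joining three links at their tails and applying Axiom 3 shows that $\ge$ is complete and transitive. Write $\equiv$ for the associated equivalence. Note that $(A,i,j)\ge e$ if and only if $i\succeq_Aj$.

The following observation will be used repeatedly. If two copies of a tournament are joined at corresponding objects, then every object is tied with its counterpart, by Axiom 1. By Axiom 3, these ties persist when further tournaments are attached, each at a single object.

**Lemma 2.2** *The equivalence classes of links form an ordered group isomorphic to $(\mathbf R,+)$.*

*Proof* First, $\alpha\omega\ge\beta\omega$ if and only if $\alpha\ge\beta$. Indeed, the test of $\alpha\omega$ against $\beta\omega$ contains two copies of $\omega$ joined at their tails. Merge their corresponding objects. The result is the test of $\alpha$ against $\beta$ with a tournament attached at the common tail, so Axioms 3 and 4 give the claim.

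Second, $\alpha\equiv\beta$ implies $\omega\alpha\equiv\omega\beta$. In the test of $\omega\alpha$ against $\omega\beta$, the heads of $\alpha$ and $\beta$ are tied. After they are merged (if distinct), the two copies of $\omega$ are joined at their tails, and so their heads are tied.

Thus the product is well defined on classes. For objects $i,j,k$ of one tournament,

$$(A,i,j)(A,j,k)\equiv(A,i,k). \tag{2.3}$$

The relevant test consists of three copies of $A$, the first two joined at $j$ and the last two at $k$, and the three copies of $i$ are tied. Since $(A,i,i)\equiv e$, the classes form a group $\mathscr L$ with a right-invariant total order.

Given $\omega=(C,i,j)$, let $\omega_t=((1-t)J+tC,i,j)$ for $t\in[0,1]$, where all off-diagonal entries of $J$ are 1. Axiom 1 gives $\omega_0\equiv e$. Suppose that $\alpha>\beta$. The sets $\{t:\omega_t\alpha\ge\omega_t\beta\}$ and $\{t:\omega_t\alpha\le\omega_t\beta\}$ cover $[0,1]$. They are closed by Axiom 5, and disjoint by cancellation in $\mathscr L$. The first contains 0, and therefore contains 1. So the order is also left-invariant.

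By Axiom 5 again, $t\mapsto\omega_t$ is continuous for the order topology, so $\mathscr L$ is connected. For $\alpha>e$, the union of the intervals $(\alpha^{-m},\alpha^m)$ is an open subgroup. Its cosets are open too, so it is all of $\mathscr L$. Thus $\mathscr L$ is Archimedean, and Hölder's theorem embeds it in $\mathbf R$. A subgroup of $\mathbf R$ that is connected in its order topology is $\{0\}$ or $\mathbf R$. The strict part of Axiom 2 excludes $\{0\}$. □

Fix an isomorphism, and let $d_A(i,j)\in\mathbf R$ correspond to $(A,i,j)$. By (2.3) there is a vector $x$, unique up to an additive constant, with $d_A(i,j)=x_i-x_j$. We then say that $A$ *fits* $x$, and we use the same words when $x$ is defined on a larger set of objects. The relation $\succeq_A$ is the order of the $x_i$. Applying Axiom 5 to tests against fixed links shows that the sets $\{A:d_A(i,j)\ge c\}$ and $\{A:d_A(i,j)\le c\}$ are relatively closed. Hence $d_A(i,j)$ is continuous in $A$.

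**Lemma 2.3**

(1) *Attaching a tournament at one object, or merging two tied objects, preserves rating differences.*

(2) *If $A$ and $B$ fit $x$ and share at least one object, then $A+B$ fits $x$. So does $tA$ for every $t>0$.*

(3) *If $A$ and $A'$ have the same objects and fit the same vector, then the record of an object cannot differ between them in exactly one entry.*

(4) *If $A$ fits $x$ and $A+tE_{kj}$ fits $x'$, with $t>0$, then $u=x'-x$ satisfies (2.1).*

*Proof* (1) In the test of $(A,i,j)$ against itself the heads are tied. By Axioms 3 and 4, they remain tied when either operation is performed on the first copy.

(2) Join disjoint copies of $A$ and $B$ at one shared object. By (1), the two copies of every other shared object are tied. Merging them discards no games and produces $A+B$. It follows that scaling by a positive integer preserves ratings, and hence so does scaling by a positive rational. Continuity gives the real case.

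(3) Suppose that the record of $k$ differs in just one entry, which is larger in $A'$. Join copies of $A$ and $A'$ at an object other than $k$, and merge all corresponding objects except the two copies of $k$. These two are tied. Lowering the exceptional entry to its value in $A$ leaves an irreducible tournament in which they are twins. This contradicts Axiom 2.

(4) Join two copies of $A$ at $\ell$, and add $tE_{kj}$ to the first. Axiom 2, applied to the copies of $k$ and then to the copies of $j$, gives $u_k\ge u_\ell\ge u_j$. If $u_k=u_j$, then $u$ is constant, contrary to (3). □

### 2.3 Matches and triangles

Let $h(t)=d_A(1,2)$ for the two-object tournament $A=tE_{12}+E_{21}$, where $t>0$. This function is continuous and strictly increasing, and $h(1/t)=-h(t)$.

**Lemma 2.4** *The function $h$ maps $(0,\infty)$ onto $\mathbf R$.*

*Proof* Otherwise $h(t)\uparrow c$ for some $c\in(0,\infty)$. Let $\tau(t)=h^{-1}(h(t)/2)$, which converges to $h^{-1}(c/2)$, and put

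$$B_t=\tau(t)(E_{13}+E_{32})+E_{31}+E_{23}.$$

By Lemma 2.3, both $B_t$ and $B_t+E_{12}+t^{-1}E_{21}$ have $d(1,2)=h(t)$. In the limit, both $B_\infty$ and $B_\infty+E_{12}$ have $d(1,2)=c$. This contradicts Lemma 2.3(4). □

Put $\rho=h^{-1}$. A *fair match* for $x$ is a positive multiple of one of the two-object tournaments

$$M_{ij}(x)=\rho(x_i-x_j)E_{ij}+E_{ji}.$$

Fair matches fit $x$, so they can be added to any tournament that fits $x$. The key step is that they can also be removed.

**Lemma 2.5** *Let $A$ be irreducible, and let $M$ be a fair match for $x$ between two of its objects. If $A+M$ fits $x$, then so does $A$.*

*Proof* We first claim that $d_{A+tE_{ij}}(i,j)\to\infty$ as $t\to\infty$, for any distinct $i,j$. Let $A+tE_{ij}$ fit $z(t)$, with $z_j(t)=0$. By Lemma 2.3(4), each $z_\ell(t)$ is nondecreasing and grows by no more than $z_i(t)$ does. If the claim fails, $z(t)$ therefore converges to some $z$. Let $T(z)=\sum_{k\ne\ell}M_{k\ell}(z)$, which fits $z$ and depends continuously on it. The tournament

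$$t^{-1}A+E_{ij}+T(z(t))$$

fits $z(t)$. In the limit, $E_{ij}+T(z)$ fits $z$, contrary to Lemma 2.3(4). This proves the claim.

Now let $M$ be a match between $i$ and $j$, and let $A$ fit $y$. If $y_i-y_j=x_i-x_j$, then $A+M$ fits $y$, so $y-x$ is constant and we are done. Otherwise we may suppose that $y_i-y_j<x_i-x_j$. By the claim and continuity, some $t>0$ gives $d_{A+tE_{ij}}(i,j)=x_i-x_j$. The match $M$ is fair for the ratings of that tournament. Thus $A+M+tE_{ij}$ and $A+M$ have the same value of $d(i,j)$, again a contradiction. □

**Lemma 2.6** *For three objects $i,j,o$ with arbitrary ratings $x$, some tournament whose graph is the directed cycle $j\to i\to o\to j$ fits $x$.*

*Proof* Let $T=M_{io}(x)+M_{oj}(x)$. For $\delta\ge0$ and $(s,s')\in[0,1]^2$, put

$$B=T+\delta E_{ji}+sE_{io}+s'E_{oj},$$

$$F=d_B(i,o)-(x_i-x_o),\qquad F'=d_B(o,j)-(x_o-x_j).$$

When $\delta=0$, we have $F>0$ on the side $s=1$ and $F'>0$ on the side $s'=1$. By compactness we can fix $\delta>0$ so that this remains true.

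On the side $s=0$, every game added to $T$ is a loss for $i$ or a win for $o$, so $F\le0$ by Lemma 2.3(4). On the side $s'=0$, every added game is a win for $j$ or a loss for $o$, so $F'\le0$. The Poincaré–Miranda theorem [13] states that continuous functions with these signs on opposite sides of a square have a common zero. At that zero, $B$ fits $x$.

Lemma 2.3(3), applied to $T$ and $B$ at $i$, shows that $s>0$. Applied at $j$, it shows that $s'>0$. So $B-T$ is irreducible, and two applications of Lemma 2.5 show that it fits $x$. □

### 2.4 The stake function

**Lemma 2.7** *There is a function $G:\mathbf R^2\to(0,\infty)$ such that an irreducible $A$ fits $x$ if and only if (1.2) holds.*

*Proof* For each $(\xi,\eta)$, Lemma 2.6 and scaling give positive numbers $p(\xi,\eta)$ and $q(\xi,\eta)$ such that

$$\rho(\eta-\xi)E_{ji}+p(\xi,\eta)E_{io}+q(\xi,\eta)E_{oj} \tag{2.4}$$

fits $(x_i,x_j,x_o)=(\xi,\eta,0)$.

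Suppose that $A$ fits $x$. Introduce a new object $o$ with $x_o=0$, and add the fair matches $M_{io}(x)$ for all $i$. For each arc $(i,j)$ of $A$, add $a_{ij}$ times the triangle (2.4), and then remove the fair match $a_{ij}M_{ji}(x)$. The matches with $o$ keep the tournament irreducible, so it fits $x$ throughout.

What remains is a star centred at $o$. In it, $i$ has $\rho(x_i)+\sum_ja_{ij}p(x_i,x_j)$ wins and $1+\sum_ja_{ji}q(x_j,x_i)$ losses. By Lemma 2.3(1), the ratio of these numbers is $\rho(x_i)$. Hence

$$\sum_ja_{ij}\,p(x_i,x_j)=\rho(x_i)\sum_ja_{ji}\,q(x_j,x_i). \tag{2.5}$$

Put $\theta(\xi,\eta)=p(\xi,\eta)/(\rho(\eta)q(\xi,\eta))$. Apply (2.5) to a directed triangle that fits $(\xi,\eta,\zeta)$, and multiply the three equations. This gives

$$\theta(\xi,\eta)\,\theta(\eta,\zeta)\,\theta(\zeta,\xi)=1$$

for all $\xi,\eta,\zeta$, not necessarily distinct. It follows in turn that $\theta(0,0)=1$, that $\theta(\xi,0)\theta(0,\xi)=1$, and that $\theta(\xi,\eta)=\theta(\xi,0)/\theta(\eta,0)$. We may therefore define

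$$G(\xi,\eta)=\frac{p(\xi,\eta)}{\theta(\xi,0)}=\frac{\rho(\eta)\,q(\xi,\eta)}{\theta(\eta,0)}.$$

Dividing (2.5) by $\theta(x_i,0)$ gives (1.2).

For the converse, fix $x$, and call a simple directed cycle a *unit cycle* if each arc $(i,j)$ has weight $1/G(x_i,x_j)$. A cycle of length two or three has some weighting that fits $x$, by Lemmas 2.4 and 2.6. By (1.2), that weighting is proportional to the unit one. So unit cycles of these lengths fit $x$.

A longer unit cycle, together with the unit two-cycle on a chord, is a sum of two shorter unit cycles. Induction and Lemma 2.5 show that it too fits $x$.

Finally, (1.2) says that the numbers $a_{ij}G(x_i,x_j)$ form a circulation, so $A$ is a positive combination of unit cycles. Since $A$ is irreducible, these cycles can be listed so that each after the first meets an earlier one. Lemma 2.3(2) shows that $A$ fits $x$. □

*Proof of Theorem 1.1* By §2.1 and Lemma 2.7, it remains to prove that $G$ is a stake function and is unique in the stated sense. Applying (1.2) to a fair match gives

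$$\rho(\xi-\eta)=G(\eta,\xi)/G(\xi,\eta), \tag{2.6}$$

and (c) follows.

We next prove weak monotonicity. Take objects $\ell,j,o$ rated $\xi,\eta,0$, with a single game between $\ell$ and $j$. Let $f(\eta)$ be the net payment to $\ell$ from that game, so that $f(\eta)=G(\xi,\eta)$ if $\ell$ wins and $f(\eta)=-G(\eta,\xi)$ if $\ell$ loses. The equations (1.2) hold if

$$a_{o\ell}=a_{oj}=K,\qquad a_{\ell o}=K\rho(\xi)-\frac{f(\eta)}{G(\xi,0)},\qquad a_{jo}=K\rho(\eta)+\frac{f(\eta)}{G(\eta,0)}.$$

Suppose that $\eta'>\eta$ and $f(\eta')<f(\eta)$. For large $K$ these entries are positive for both $\eta$ and $\eta'$, and replacing $\eta$ by $\eta'$ increases both $a_{jo}$ and $a_{\ell o}$. By Lemma 2.3(4), $d(\ell,o)$ strictly increases. But Lemma 2.7 says that it equals $\xi$ in both tournaments. Hence $f$ is nondecreasing in both cases, which is the weak part of (b).

By (2.6), $\log\rho(\xi-\eta)$ is the sum of $\log G(\eta,\xi)$ and $-\log G(\xi,\eta)$, both nondecreasing in $\xi$. So an increment of $\log G$ in either variable is bounded in absolute value by the corresponding increment of $\log\rho$. It follows that $G$ is continuous.

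Observe now that a function $\varphi$ with $\varphi(\xi,\eta)=\varphi(\eta,\zeta)$ for all $\xi,\eta,\zeta$ is constant. The unit triangle for $(\xi,\eta,\zeta)$ also fits $(\xi+c,\eta+c,\zeta+c)$. By (1.2), the observation applies to $\varphi(\xi,\eta)=G(\xi+c,\eta+c)/G(\xi,\eta)$. The resulting constant is a continuous, positive, multiplicative function of $c$, and so equals $e^{\lambda c}$. This is (a).

If $\lambda>0$, then $G(\xi,\eta+c)=e^{\lambda c}G(\xi-c,\eta)>G(\xi,\eta)$ for $c>0$. Similarly, if $\lambda<0$, then $G$ is strictly decreasing in $\xi$. If $\lambda=0$, write $G(\xi,\eta)=g(\eta-\xi)$. When $g(t)=g(t')$, the unit triangles for $(0,t,t+t')$ and $(0,t',t+t')$ are the same matrix, so $t=t'$. This completes (b).

Finally, suppose that the stake function $G'$ defines the same method. Its rating difference between head and tail is additive under products of links, and it orders links as $\ge$ does. It is therefore $\kappa d$ for some $\kappa>0$. So every unit triangle for $G$ also satisfies (1.2) for $G'(\kappa\xi,\kappa\eta)$. By the observation above, $G'(\kappa\xi,\kappa\eta)/G(\xi,\eta)$ is constant. □

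## 3 Characterization of Zermelo's model

### 3.1 Round robins

*Proof of Theorem 1.2* The system (1.3) is (1.2) for the stake function $\Phi(\eta-\xi)$. In an ordinary round robin it reads $s_i+\frac12=\sum_j\Phi(x_i-x_j)$, where the sum includes $j=i$. The objects are then ranked by score, so Axiom 6 holds.

Conversely, consider a stake method satisfying Axiom 6. Call $A$ a *fractional round robin* if $a_{ij}>0$ and $a_{ij}+a_{ji}=1$ for $i\ne j$. We claim that if $A$ and $A'$ are fractional round robins that agree in the records of $k$ and $\ell$, then

$$k\sim_A\ell\quad\text{implies}\quad k\sim_{A'}\ell. \tag{3.1}$$

Suppose instead that $k\sim_A\ell$ and, say, $k\succ_{A'}\ell$. In both matrices, transfer a small weight from $a_{k\ell}$ to $a_{\ell k}$. By Lemma 2.1, we now have $\ell\succ_Ak$ and $k\succ_{A'}\ell$. By continuity we may further assume that all entries are multiples of $1/Q$, for some large odd $Q$.

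Replace each object $i$ by objects $(i,u)$, with $u\in\mathbf Z/Q\mathbf Z$. For $i<j$, let $(i,u)$ beat $(j,v)$ if $v-u\in\{1,\dots,Qa_{ij}\}$, and lose otherwise. Let $(i,u)$ beat $(i,v)$ if $v-u\in\{1,\dots,(Q-1)/2\}$. The result is an irreducible ordinary round robin, and giving $(i,u)$ the rating of $i$ solves (1.2). The round robins so obtained from $A$ and $A'$ agree in the records of $(k,0)$ and $(\ell,0)$, but rank these objects oppositely. This contradicts Axiom 6 and proves (3.1).

Put $H(\xi,\eta)=G(\xi,\eta)+G(\eta,\xi)$. In a fractional round robin, the net payment from $j$ to $i$ is

$$a_{ij}H(x_i,x_j)-G(x_j,x_i). \tag{3.2}$$

Fix $\xi,\eta,\zeta$. Take objects $k,\ell,1,\dots,m$, with $x_1=\eta$, $x_2=\zeta$ and every other rating equal to $\xi$. Start from the fractional round robin in which all the payments (3.2) vanish. For $(i,j)=(k,1),(1,2),(2,k)$, transfer $\delta/H(x_i,x_j)$ from $a_{ji}$ to $a_{ij}$, where $\delta>0$ is small and independent of $m$. The resulting matrix $A$ satisfies (1.2) at $x$. Thus $k\sim_A\ell$, while

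$$s_k-s_\ell=\frac{\delta}{H(\xi,\eta)}-\frac{\delta}{H(\xi,\zeta)}. \tag{3.3}$$

We now alter the games among $1,\dots,m$ so that these objects become tied. Let $B_m$ be the three-object tournament obtained from $A$ by identifying them to a single object $o$. Let $y$ be its rating vector, with $y_o=0$. As $m\to\infty$, $B_m/m$ tends to a symmetric irreducible matrix, so $y\to0$.

Give $k$ and $\ell$ the ratings $y_k$ and $y_\ell$, and give $1,\dots,m$ the rating 0. Let $b_i$ be the net payment to $i$ from $k$ and $\ell$. The $b_i$ are bounded independently of $m$, and their sum is 0. Define $A'$ by keeping the records of $k$ and $\ell$ and setting

$$a'_{ij}=\frac12+\frac{b_j-b_i}{mH(0,0)}\qquad(1\le i,j\le m,\ i\ne j).$$

For large $m$ this is a fractional round robin, and by (3.2) the new ratings solve (1.2) for it.

Now (3.1) gives $y_k=y_\ell$. Since $a_{k\ell}=a_{\ell k}$, subtracting the equations for $k$ and $\ell$ gives $s_k=s_\ell$. By (3.3), $H$ does not depend on its second argument. Being symmetric, it is constant, and we may take $H=1$. Then $\lambda=0$ and $G(\xi,\eta)=\Phi(\eta-\xi)$, where $\Phi(t)+\Phi(-t)=1$. By (b) and (c), $\Phi$ is a strictly increasing distribution function. □

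### 3.2 Chains

*Proof of Theorem 1.3* With $x_i=\log r_i$, the critical point equations of (1.1) are (1.3) for $\Phi(t)=1/(1+e^{-t})$. So Zermelo's method satisfies Axioms 1–6. On a path its strengths satisfy $r_i/r_j=a_{ij}/a_{ji}$ for adjacent objects. Multiplying the losses of one object by $t$ therefore divides its strength by $t$ and leaves the others unchanged. This is Axiom 7.

Conversely, assume Axioms 1–7, and let $\Phi$ be given by Theorem 1.2. The function $h$ of §2.3 is then the inverse of $\rho(t)=\Phi(t)/\Phi(-t)$. Given $a,b>0$, consider a path $k,v,o,\ell$ with

$$\frac{a_{kv}}{a_{vk}}=a,\qquad\frac{a_{vo}}{a_{ov}}=b,\qquad\frac{a_{\ell o}}{a_{o\ell}}=\rho\big(h(a)+h(b)\big).$$

Here $k\sim\ell$. Multiplying the losses of $v$ by $b$ changes the first two ratios to $ab$ and 1. By Axiom 7 the tie persists, so

$$h(ab)=h(a)+h(b).$$

As $h$ is increasing, it is a positive multiple of the logarithm. After rescaling the ratings, $\Phi(t)/\Phi(-t)=e^t$, and hence $\Phi(t)=1/(1+e^{-t})$. □

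## 4 Reducible tournaments

*Proof of Theorem 1.4* Let $i$ and $j$ be as in (1) or (2), and suppose that $j\succeq_Ai$. For $\delta>0$ put

$$A_\delta=A+\delta\sum_{v\ne j}E_{jv}+\delta\sum_{v\ne i}E_{vi}.$$

There is a directed path from $i$ to $j$, so $A_\delta$ is irreducible. Every added game is a win for $j$ or a loss for $i$, so Axiom 2 gives $j\succeq_{A_\delta}i$. The logarithms $x(\delta)$ of Zermelo's strengths for $A_\delta$ must therefore satisfy

$$x_j(\delta)\ge x_i(\delta). \tag{4.1}$$

Let $\Phi$ be the logistic function and $n$ the number of objects. The payments in (1.2) form a circulation, in which the added games carry a total of at most $2n\delta$. Any directed cycle through an arc $(u,v)$ of $A$ between different strong components must use an added game. Decomposing the circulation into cycles gives

$$a_{uv}\,\Phi\big(x_v(\delta)-x_u(\delta)\big)\le2n\delta.$$

Hence $x_u(\delta)-x_v(\delta)\to\infty$ as $\delta\downarrow0$, for every such arc.

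It also follows that, on each strong component, $x(\delta)$ satisfies the equations of that component alone up to an error $O(\delta)$. If consecutive ratings in the component differ by $t$, then the net internal payment to the objects above the gap is at most $\sigma\Phi(-t)-\mu\Phi(t)$. Here $\sigma$ and $\mu$ are the constants of Lemma 2.1 for the component. So the gaps stay bounded. By uniqueness, the rating differences within the component converge to those of its own Zermelo model.

In case (1), summing along a directed path now gives $x_i(\delta)-x_j(\delta)\to\infty$. In case (2), this difference has a positive limit. Both contradict (4.1).

For (3), first let each of the objects $1,2,3$ beat an object 0 once. The three winners are tied by Axiom 1. Under Axiom 4, merging 1 and 2 would produce an object with two wins over 0 that is tied with an object with one such win. This contradicts the strict part of Axiom 2.

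Next assume Axiom 3, and put

$$C=E_{12}+E_{23}+E_{34},\qquad A=C+E_{15}+E_{54}. \tag{4.2}$$

In $C+E_{15}$ we may delete the objects 3 and 4 without affecting the order of the rest, and Axiom 1 then gives $5\sim2$. So $5\succeq_A2$ by Axiom 2. In $C+E_{54}$ we may likewise delete 1 and 2, which gives $3\sim5$ and hence $3\succeq_A5$. Therefore $3\succeq_A2$, contrary to (1). □

*Remark* Conner and Grant [5, §5] ask about perturbing only the pairs that have actually met, and Yan [18] studies the version that adds $\varepsilon$ to both entries of each such pair. The example (4.2) shows that this sacrifices responsiveness. In $C+E_{15}$ the objects 5 and 2 are tied for every $\varepsilon$. In $A$, symmetry gives $x_5=(x_2+x_3)/2$, and the circulation argument above gives $x_2>x_3$ for small $\varepsilon$. Thus a win over 4 drops object 5 below object 2.

## 5 Related models

Theorem 1.1 reduces other characterizations to short calculations with $G$. We give two. The first uses the symmetry between wins and losses noted in [5].

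**Corollary 5.1** *For a ranking method on irreducible tournaments, the following are equivalent.*

(1) *It satisfies Axioms 1–5, and transposing $A$ reverses the ranking.*

(2) *It orders the objects by the minimizer of $\sum_{i,j}a_{ij}\Psi(x_j-x_i)$, for some increasing, strictly convex $C^1$ function $\Psi$ with $\Psi'(t)/\Psi'(-t)\to\infty$ as $t\to\infty$.*

*Proof* Transposing and then reversing turns the method of $G$ into that of $G(-\eta,-\xi)$, which is a stake function with exponent $-\lambda$. If the two methods coincide, the uniqueness in Theorem 1.1 gives $-\lambda=\kappa\lambda$ for some $\kappa>0$, so $\lambda=0$. Conversely, if $\lambda=0$, the two functions are equal. The stake functions with $\lambda=0$ are exactly the functions $\Psi'(\eta-\xi)$ with $\Psi$ as in (2). For these, (1.2) is the condition for a minimum. □

This class contains the maximum likelihood ranking for the Gaussian model of paired comparisons, as well as Zermelo's.

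The *fair bets* method [7, 14], characterized by different axioms in [17], orders the objects by the positive solution of $\sum_ja_{ij}r_j=r_i\sum_ja_{ji}$. Its stake function is $e^\eta$.

**Corollary 5.2** *Fair bets is the only ranking method on irreducible tournaments that satisfies Axioms 1–5 and for which the conclusion of Axiom 7 holds in every irreducible tournament.*

*Proof* For fair bets, multiplying the losses of $v$ by $t$ only divides $r_v$ by $t$.

Conversely, take the unit triangle $i\to v\to j\to i$ with ratings $0,\xi,\eta$, and attach a second copy at $j$. Vary $a_{iv}$ in the first copy. By hypothesis the two copies of $i$ remain tied, so we may keep $x_i=0$ and $x_j=\eta$. By Lemma 2.1, $x_v$ then ranges over a neighbourhood of $\xi$. The equation at $j$ for the first triangle shows that $G(x_v,\eta)$ does not change. Thus $G$ is locally constant, and hence constant, in its first variable. By (a) and (b), it is a multiple of $e^{\lambda\eta}$ with $\lambda>0$. □

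The function $H$ for fair bets is not constant. So the restriction to paths in Axiom 7 is necessary if Axiom 6 is to be kept.

None of Axioms 2, 4 and 5 can be omitted from Theorem 1.1:

- The method that ties all objects violates only Axiom 2.
- Zermelo's model applied to the matrix $(a_{ij}+a_{ij}^2)$ satisfies Axioms 1, 2, 3 and 5. It separates objects with records $2:1$ and $4:2$ against a single common opponent, which no stake method does.
- Fair bets with ties broken by Zermelo's model satisfies Axioms 1–4. By (3.3), it breaks a fair bets tie in some fractional round robin. An arbitrarily small win for the lower object over the higher reverses that decision, so Axiom 5 fails.

We have not determined whether Axioms 1 and 3 are independent of the others. Our proofs also rely on real entries, and we make no claim about methods defined only on integer matrices.
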